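# STRONG CONVERGENCE OF THE PROXIMAL POINT ALGORITHM ON ALL CLOSED CONVEX SETS: A RENORMING OF $c_0$ AND AN OBSTRUCTION IN $\ell_1$

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $D$ be a nonempty closed convex subset of a real Banach space $X$, let $T:D\to D$ be nonexpansive, and put $P=\lambda I+(1-\lambda)T$ and $Q=I-P$, where $0<\lambda<1$. Following L. D. Muu and D. B. Khang [11], we call *proximal point algorithm* any choice of points $z_n\in D$ with $\|z_{n+1}-Pz_n\|\le\varepsilon_n$ and $\sum\varepsilon_n<\infty$. With exact steps this is the Krasnoselskii–Mann iteration. When $D$ is a Hilbert space and $\lambda=1/2$, it is the method of R. T. Rockafellar [14] with constant step.

If $T$ has a fixed point, then $Qz_n\to0$ by a theorem of S. Ishikawa [6], and strong convergence becomes a matter of compactness. It holds when $T$ is *demicompact*, by which we mean that every bounded sequence with $Tu_n-u_n\to0$ has a convergent subsequence. Muu and Khang posed the convergence problem in an arbitrary normed space. They solved it when $Q^{-1}$ is upper semicontinuous at $0$, and deduced that in finite dimensions no hypothesis on $T$ or $D$ is needed beyond a fixed point. In Hilbert space strong convergence can fail (A. Genel and J. Lindenstrauss [4], O. Güler [5]).

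We ask which infinite dimensional spaces behave like the finite dimensional ones, for all mappings and *all* closed convex sets. Such a property passes to every closed subspace, and the sets involved may have empty interior.

Our main result is that $c_0$ has an equivalent norm in which every nonexpansive self-mapping of a closed convex set, except the identity, is demicompact. In this space the algorithm converges strongly whenever a fixed point exists. Two further theorems limit the phenomenon. If $X$ contains an isomorphic copy of $\ell_1$, then the algorithm fails for some $T$ with a fixed point, whatever the norm; the same is true in every infinite dimensional closed subspace of $L^p$, $1\le p<\infty$. Moreover, the demicompactness theorem is false in every infinite dimensional space with modulus of convexity of power type. We do not obtain a description of all spaces in which the algorithm always converges.

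The closest earlier work is the recent theorem of C. S. Barroso [1] that $c_0$ can be renormed to have the fixed point property. Our norm is his, with one constant changed. Lemma 1 and the method of the two comparisons in Lemmas 3 and 6 also come from [1], where they are applied to an exact fixed point, lying outside $c_0$, of an extension of $T$ to a subset of $\ell_\infty$. An approximate fixed point sequence supplies no such point directly: it may converge weakly in $c_0$, and its limit in $\ell_\infty$ is not known to be fixed. These difficulties are handled in Lemmas 3–7.

There are two sections. The first proves the demicompactness theorem. The second derives the convergence of the algorithm and gives the two negative results.

## 1. DEMICOMPACTNESS OF NONEXPANSIVE MAPPINGS

For $v\in\ell_\infty$ write $|v|=\sup_i|v(i)|$, $|v|_{>k}=\sup_{i>k}|v(i)|$ and $q(v)=\lim_k|v|_{>k}$. Put $\kappa=1/16$ and $\alpha_k=2^{-k^2}$. Let $\{g_k\}$ list a countable dense subset of the unit ball of $\ell_1$, each element occurring infinitely often. For $A\ge0$ set
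$$\Lambda(v,A)=\sup_k\,[(1-\alpha_k^2)A+\alpha_k|g_k(v)|],\qquad L(v)=\Lambda(v,|v|).$$
Then $L$ is a norm and $|v|\le L(v)\le2|v|$. Also $L(v)=\sup_j|h_j(v)|$, where $\{h_j\}$ lists the functionals $v\mapsto(1-\alpha_k^2)v(i)\pm\alpha_kg_k(v)$. Fix $0<\omega\le1$, put $\beta_j=2^{-j}\omega$, and set
$$\Gamma(v,A)=\sup_j\,[(1-\kappa\beta_j)A+\beta_j|h_j(v)|],\qquad \|v\|=\Gamma(v,|v|).$$
This is a norm, and $|v|\le\|v\|\le(1+\omega)|v|$.

**THEOREM 1.** *Let $D$ be a closed convex subset of $(c_0,\|\cdot\|)$ and let $T:D\to D$ be a nonexpansive mapping other than the identity. Then every bounded sequence $\{u_n\}$ in $D$ with $\|Tu_n-u_n\|\to0$ has a strongly convergent subsequence.*

The functions $\Lambda$ and $\Gamma$ are sublinear, even in $v$, nondecreasing in $A$, and at least $A$. Since $\alpha_k,\beta_j\to0$, they are continuous on bounded sets for coordinatewise convergence of $v$.

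**LEMMA 1** (cf. [1]).

*(a) $\Gamma(v,A)\le A$ if and only if $L(v)\le\kappa A$.*

*(b) If $v\ne0$, then $\Lambda(v,A)>A$. In particular $L(v)>|v|$.*

*(c) If $\Lambda(v',A)\le\Lambda(v,A)$ for all large $A$, then $v'=cv$ with $|c|\le1$.*

*Proof.* Part (a) is immediate. For (b), take $k$ with $|g_k(v)|>\alpha_kA$. For (c), put $A_k=(\alpha_{k-1}\alpha_k)^{-1/2}$. Then
$$\frac{\Lambda(v,A_k)-A_k}{\alpha_k}=\sup_i\frac{\alpha_i}{\alpha_k}\big(|g_i(v)|-\alpha_iA_k\big)=|g_k(v)|+o(1),$$
because for large $k$ the terms with $i<k$ are negative, and those with $i>k$ are at most $|v|\alpha_{k+1}/\alpha_k$. Hence $|g(v')|\le|g(v)|$ for every $g\in\ell_1$, which gives (c). ∎

We fix a free ultrafilter on the integers and take limits along it. For a bounded sequence $x=\{x_n\}$ in $\ell_\infty$, let $\bar x$ be its coordinatewise limit, and put
$$|x|=\lim|x_n|,\qquad \|x\|=\lim\|x_n\|=\Gamma(\bar x,|x|).$$
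Points are identified with constant sequences, and mappings act term by term. Lemma 1(a) gives
$$|x|\le A,\ \ L(\bar x)\le\kappa A\ \Longrightarrow\ \|x\|\le A,\tag{1}$$
$$\|x\|\le A\le|x|\ \Longrightarrow\ L(\bar x)\le\kappa A.\tag{2}$$
In particular $\|x\|=|x|$ when $\bar x=0$.

For a bounded sequence $x$ in $c_0$ define the seminorms
$$q(x)=q(\bar x),\quad r(x)=\lim_k\lim_n|x_n|_{>k},\quad b(x)=|x-\bar x|,\quad d(x)=\max\{r(x),b(x)\}.$$
They vanish on constant sequences. Separating the first $k$ coordinates from the others, we get
$$q\le\min\{r,b\},\qquad d\le r+q,\qquad |x|=\max\{|\bar x|,r(x)\}.\tag{3}$$
Thus $x$ has a convergent subsequence if $r(x)=0$. The last formula and the continuity of $\Gamma$ also give
$$d(x)=\lim_m\|x-x_m\|.\tag{4}$$

Until the proof of Theorem 1, $D$ is bounded, closed and convex, and $T:D\to D$ is nonexpansive. Let $F(T)$ be the set of sequences $u$ in $D$ with $\|Tu-u\|=0$. Once $u$ is given, we write $w=\bar u$ and $q,r,b,d$ for its seminorms. Passing to a subsequence, we suppose that the limits defining these quantities and $\|Tu-u\|$ are ordinary limits, so that further subsequences inherit them.

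**LEMMA 2.** *Let $u$ be a sequence in $D$ and let $k_n\ge n$. There is a sequence $a$ in $D$ such that $|a_n(i)-\gamma_{ni}w(i)|\le1/n$ for all $i$, where $0\le\gamma_{ni}\le1$, and $\gamma_{ni}=1$ for $i\le k_n$. In particular $\bar a=w$ and $d(a)=q$.*

*Proof.* Choose successively terms $y_1,\dots,y_M$ of $u$ and integers $k_n=j_0<\dots<j_M$ so that $y_l$ is within $1/(2n)$ of $w$ on the first $j_{l-1}$ coordinates and $|y_l|_{>j_l}<1/(2n)$. At each coordinate $i$, all but at most one of the $y_l(i)$ are within $1/(2n)$ of $w(i)$ or of $0$. Take for $a_n$ their average, with $M$ large. ∎

Given $a$, take any sufficiently large integers $l_n>k_n$, and then a sufficiently sparse subsequence $v$ of $u$. We obtain $|v_n|_{>l_n}\to r$ and, up to errors tending to zero uniformly in $i$,
$$\begin{cases}a_n(i)=v_n(i)=w(i),& i\le k_n,\\ a_n(i)=\gamma_{ni}w(i),\ \ v_n(i)=w(i),& k_n<i\le l_n,\\ a_n(i)=0,& i>l_n.\end{cases}\tag{5}$$
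Hence $\|v-a\|=|v-a|=r$.

Note also that $\|u-a_m\|\to r$ by (3). For any nonexpansive $S:D\to D$ we have $r(Su)\le\|Su-Sa_m\|\le\|u-a_m\|$. Together with (4) this shows that
$$r(Su)\le r(u),\qquad d(Su)\le d(u)\tag{6}$$
for every sequence $u$ in $D$.

**LEMMA 3.** *Let $u\in F(T)$ with $r>0$. Let $\mathcal R$ be the set of sequences $x$ in $D$ with $|x-w|\le r$ and $L(\bar x-w)\le\kappa r$. Then*
$$L(\overline{Tx}-\overline{Ty})\le\max\{L(\bar x-\bar y),\ \kappa|x-y|\}\qquad(x,y\in\mathcal R).\tag{7}$$
*Moreover $T$ fixes every point of the (possibly empty) set $W=\{x\in D:L(x-w)<\kappa r\}$.*

*Proof.* Let $A>0$, $A\ge|x-y|$ and $0<\varepsilon<1$. Take an even $m$ with $s=A/(mr)\le\varepsilon$. Choose $a$ by Lemma 2, with $|x_n|_{>k_n}+|y_n|_{>k_n}\to0$. With $v$ as in (5), define sequences in $D$ by
$$z^j=(1-\varepsilon)\Big(x+\frac jm(y-x)\Big)+\varepsilon a+s_j(v-a),\qquad0\le j\le m,$$
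where $s_j=0$ for even $j$ and $s_j=s$ for odd $j$. For even $j$ the sequence $z^j$ does not involve $v$. We may therefore choose $l_n$ in (5) so that $|Tz^j_n|_{>l_n}\to0$ for these $j$.

Let $j$ be odd. On the three ranges in (5), $v-z^j$ is asymptotically bounded by $(1-\varepsilon)r$, $(1-s)q$ and $(1-s)r$ respectively. Its coordinatewise limit has $L$-norm at most $(1-\varepsilon)\kappa r$. By (1),
$$|v-Tz^j|\le\|v-z^j\|\le(1-s)r.\tag{8}$$
Hence $\lim|Tz_n^j|_{>l_n}\ge sr$ for odd $j$, and so $|Tz^{j+1}-Tz^j|\ge sr=A/m$ for all $j<m$.

On the other hand $y-x$ and $v-a$ have asymptotically disjoint supports, so that $|z^{j+1}-z^j|=A/m$. Nonexpansiveness now gives
$$\Gamma\big(\overline{Tz^{j+1}}-\overline{Tz^j},\,A/m\big)\le\Gamma\big((1-\varepsilon)(\bar y-\bar x)/m,\,A/m\big).$$
Summing over $j$ and letting $\varepsilon\to0$, we get
$$\Gamma(\overline{Ty}-\overline{Tx},A)\le\Gamma(\bar y-\bar x,A).\tag{9}$$
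If $\kappa A$ exceeds the right side of (7), then the right side of (9) equals $A$. Thus (7) follows from Lemma 1(a).

Suppose that $W\ne\emptyset$. By (7), $T$ is nonexpansive on $W$ for the norm $L$. If $x,y\in W$ and $\varepsilon$ is small, all the points $z_n^j$ lie in $W$. The same argument therefore proves (9) with $\Lambda$ in place of $\Gamma$. By Lemma 1(c), $Ty-Tx$ is a multiple of $y-x$, with a factor in $[-1,1]$.

The factors agree on the three sides of any nondegenerate triangle. The set $W$ is not contained in a line, because it contains $(1-\varepsilon)x+\varepsilon u_n$ for all $n$. Hence $Tx=cx+e$ on $W$, with $|c|\le1$ and $e\in c_0$. Reading (8) on the coordinates $i>l_n$ gives $1-cs\le1-s$, so $c=1$.

The closure of $W$ is $W'=\{x\in D:L(x-w)\le\kappa r\}$. For $x\in W'$, (1) and (3) give $\|u-Tx\|\le\|u-x\|\le r\le|u-Tx|$. By (2), $Tx\in W'$. The bounded set $W'$ is thus invariant under translation by $e$, and $e=0$. ∎

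**LEMMA 4.** *If some $u\in F(T)$ has $q=0<r$, then $T=I$.*

*Proof.* By Lemma 2, $w\in D$. After a translation we may suppose that $w=0$. Call a point of $D$ *good* if $T$ fixes a neighbourhood of it in $D$. By Lemma 3, $0$ is good.

Let $0<s\le1$ and let $x_0\in(1-s)D$ be good. Put $\sigma=s/(2m)$ and
$$\rho_i=\sigma r(2+i\kappa/2),\qquad C_i=\{y\in(s-i\sigma)D:|y|<\rho_i\},\qquad 0\le i\le m.$$
For large $m$, all points of $x_0+C_0$ are good. Assume the same for $x_0+C_i$, and let $y\in C_{i+1}$. Put $y'=(\rho_i/\rho_{i+1})y$.

The sequence $y'+\sigma u$ lies in $(s-i\sigma)D$, and $|y'+\sigma u|=\max\{|y'|,\sigma r\}<\rho_i$ by (3). Therefore $x_0+y'+\sigma u\in F(T)$. Since $L(y-y')\le2|y-y'|<\kappa\sigma r$, Lemma 3 applied to this sequence shows that $x_0+y$ is good. By induction, $x_0+y$ is good whenever $y\in(s/2)D$ and $|y|\le\kappa sr/4$.

Given $x\in D$, choose $0<\gamma\le1/2$ with $\gamma|x|\le\kappa r/4$. We have shown that if $(1-s)x$ is good, so is $(1-(1-\gamma)s)x$. Starting from $s=1$, we obtain fixed points converging to $x$. ∎

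To produce new elements of $F(T)$ we use the mappings $S_m:D\to D$ defined, through the contraction principle, by
$$S_mx=\tfrac1m x+\big(1-\tfrac1m\big)TS_mx.$$
They are nonexpansive and satisfy $\|TS_mx-S_mx\|\le m^{-1}\operatorname{diam}D$ and $\|S_mx-x\|\le m\|Tx-x\|$. In particular $F(T)\subset F(S_m)$.

**LEMMA 5.** *Let $w\in\ell_\infty$ and let $u^1,u^2,\dots$ be sequences in $D$ with $\|Tu^m-u^m\|\to0$ and $\limsup L(\overline{u^m}-w)\le\delta$. Then there is $u'\in F(T)$ with $L(\overline{u'}-w)\le\delta$ and*
$$r(u')\le\max\{\limsup r(u^m),\ q(w)+\delta\},\qquad b(u')\le\limsup b(u^m)+2\delta.$$

*Proof.* Take $k_m\ge m$ with $\lim_n|u^m_n|_{>k_m}<r(u^m)+1/m$. Choose a term $u'_m$ of $u^m$ which is within $1/m$ of $\overline{u^m}$ on the first $k_m$ coordinates and satisfies
$$|u'_m|_{>k_m}<r(u^m)+\tfrac1m,\quad |u'_m-\overline{u^m}|<b(u^m)+\tfrac1m,\quad \|Tu'_m-u'_m\|<\|Tu^m-u^m\|+\tfrac1m .$$
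Then $\overline{u'}$ is the coordinatewise limit of the $\overline{u^m}$. The estimates follow, since $L$ is coordinatewise lower semicontinuous and $|\cdot|\le L$. ∎

**LEMMA 6.** *If some $u\in F(T)$ has $d=q>0$, then $T=I$.*

*Proof.* Here $q=r=b$. Fix $x\in D$, and put $\sigma=\kappa/8$ and $\theta=\kappa\sigma r/(2|x-w|)$. Since $|x-w|\ge r$, we have $\theta<\sigma$. Let $S$ be one of the $S_m$, take $a$ from Lemma 2, and consider the sequences
$$z^j(t,s)=tx+(1-t-s)a_j+su,$$
in which $x$ and $a_j$ are constant. Let $\Omega$ consist of the rectangle $[0,\theta]\times[1-2\sigma,1-\sigma]$ and the point $(0,1)$.

Differences of these sequences have the form $\Delta^j=\alpha(x-a_j)+\beta(u-a_j)$. Up to a uniformly small error, the $i$-th coordinate of $\overline{\Delta^j}$ is $\gamma_{ji}\alpha(x-w)(i)+(1-\gamma_{ji})\beta w(i)$. Also $q(\Delta^j)=r(\Delta^j)=|\beta|r$. Consequently, if $|\alpha|\,|x-w|\le|\beta|r$, then as $j\to\infty$
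$$|\Delta^j|=|\overline{\Delta^j}|\to|\beta|r,\qquad\overline{\Delta^j}\to\alpha(x-w)\ \text{ coordinatewise}.\tag{10}$$

Let $(t,s)\in\Omega$ and $z^j=z^j(t,s)$. Then $L(t(x-w))\le\kappa(1-s)r$. Applying (10) with $\alpha=-t$ and $\beta=1-s$, we get
$$\|u-z^j\|\to(1-s)r,\qquad\lim_jL(w-\overline{z^j})\le4\sigma r<\kappa r.$$
Since $w-z^j=(w-\overline{z^j})+s(w-u)$, we also have
$$|w-z^j|\le\max\{|w-\overline{z^j}|,\ (1-s)q+sb\}=r$$
for large $j$. Thus $z^j\in\mathcal R$ for large $j$.

Put $f_j(t,s)=\overline{Sz^j(t,s)}$, and let $f(t,s)$ be its coordinatewise limit in $j$. We have $q(f_j(t,s))\ge r-\|u-z^j\|$. Comparison with the point $Sz^j(t,0)\in c_0$ gives $q(f_j(t,s))\le s\|u-a_j\|$. Hence $q(f_j(t,s))\to sr$, and for any two points of $\Omega$
$$\lim_j|f_j(t,s)-f_j(t',s')|\ge|s-s'|r.$$
Now apply (7) to $S$ and let $j\to\infty$, using (10). Whenever $|t-t'|\,|x-w|\le|s-s'|r$, we obtain
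$$\Lambda\big(f(t,s)-f(t',s'),\,|s-s'|r\big)\le\Lambda\big((t-t')(x-w),\,|s-s'|r\big).\tag{11}$$

Put $s_0=1-\sigma$. Since $f(0,1)=w$, (11) and Lemma 1(b) give $f(0,s_0)=w$. Let $A\ge\theta|x-w|$. Divide $[0,\theta]$ into a large even number $M$ of equal parts, and let $s$ alternate between $s_0$ and $s_0-A/(Mr)$ at the division points. Summing (11), we get
$$\Lambda(f(\theta,s_0)-w,A)\le\Lambda(\theta(x-w),A).$$
By Lemma 1(c), $f(\theta,s_0)=w+c\theta(x-w)$ with $|c|\le1$.

Choose increasing indices $n_j$ so that the sequence $y_j=\theta x+(\sigma-\theta)a_j+s_0u_{n_j}$ satisfies $\overline{Sy}=f(\theta,s_0)$. By (6),
$$(1-c\theta)r=q(Sy)\le d(Sy)\le d(y)\le(1-\theta)r,$$
so $c=1$. This holds for every $S=S_m$. Lemma 5, with $\delta=0$, therefore gives $u'\in F(T)$ with
$$\overline{u'}=(1-\theta)w+\theta x,\qquad d(u')=q(u')=(1-\theta)r.$$

Both $|x-w|$ and $r$ have been multiplied by $1-\theta$, so the step can be repeated with the same $\theta$. By (3), the resulting elements of $F(T)$ come arbitrarily close to $x$. Hence $Tx=x$. ∎

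The next lemma moves a general sequence towards the situation of Lemma 6. Primes denote the quantities belonging to $u'$.

**LEMMA 7.** *Let $u\in F(T)$ with $r>0$.*

*(a) If $0\le h\le r-q$, there is $u'\in F(T)$ with $L(w'-w)\le\kappa h$, $r'\le\max\{r-h,\,q+\kappa h\}$ and $d'\le d+2\kappa h$.*

*(b) If $h=d-r$, there is $u'\in F(T)$ with $L(w'-w)\le\kappa h$ and $d'\le r+2\kappa h$.*

*Proof.* We may suppose that $h>0$. Fix $m$.

(a) Take $a,v$ as in (5), with $|S_ma_n|_{>l_n}\to0$, and put $z=v-(h/r)(v-a)$. Then
$$\|v-z\|=h,\qquad\|z-a\|=r-h,\qquad|v-S_ma|\ge r.$$
Hence $\|v-S_mz\|\le h\le|v-S_mz|$, and (2) gives $L(\overline{S_mz}-w)\le\kappa h$. By (5), $r(z)\le\max\{q,r-h\}=r-h$, and by convexity $d(z)\le d$. Apply (6) and Lemma 5 to $u^m=S_mz$.

(b) Here $d=b>r$. Take $a,v$ as in (5), with $|u_n|_{>k_n}\to0$, and put $z=u-(h/d)(u-a)$. Since $q<d$, the supremum of $|u_n(i)-w(i)|$ over $i\le k_n$ tends to $d$. On these coordinates $z-w$ is asymptotically $(r/d)(u-w)$. Thus (5) gives
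$$\|u-z\|=h,\qquad\|z-v\|\le r,\qquad|u-v|\ge d,\qquad d(z)\le r.$$
Hence $\|u-S_mz\|\le h\le|u-S_mz|$, and we conclude as in (a). ∎

*Proof of Theorem 1.* Suppose that $u=\{u_n\}$ has no convergent subsequence, so that $r>0$. We show that $T=I$. For large $R$, the sets $\{x\in D:\|u-x\|\le R\}$ are bounded, closed, convex and $T$-invariant, and they contain $u$. Their union is $D$, so we may assume that $D$ is bounded.

If $q=0$, Lemma 4 applies.

If $0<q<\kappa r$, take $a$ from Lemma 2. Then $L(a_n-w)\to\Lambda(0,q)=q$, so the set $W$ of Lemma 3 contains a point $x$. For small $\varepsilon>0$ the sequence $(1-\varepsilon)x+\varepsilon a$ lies in $W$ and therefore consists of fixed points. Lemma 6 applies to it.

There remains the case $q\ge\kappa r$. If $r>2q$, use Lemma 7(a) with $h=r/4$. Then $r'\le3r/4$, and $|w'-w|<\kappa h$ by Lemma 1(b). Therefore
$$q'-\kappa r'>q-\kappa r\ge0.$$
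This step cannot be repeated indefinitely, for $r$ would tend to $0$ while $q-\kappa r$ stayed above a positive number. We may thus assume that $0<r\le2q$. By (3), the number $e=d-q$ is then at most $2q$.

Apply Lemma 7(a) with $h=r-q\le e$. We get $r'\le q+\kappa e$ and $d'-r'\le d'-q'\le e+3\kappa e\le2e$. Now apply Lemma 7(b) to $u'$. The resulting $u''\in F(T)$ satisfies
$$|w''-w|\le3\kappa e,\qquad d''\le q+5\kappa e,\qquad d''-q''\le8\kappa e=e/2.$$

Repeat this pair of steps. The coordinatewise limits converge in norm to some $w^*$ with $|w^*-w|\le6\kappa e\le3q/4$, so $q(w^*)>0$. The values of $d$ tend to $q(w^*)$. Lemma 5, with $\delta=0$, gives $u^*\in F(T)$ with $d(u^*)=q(u^*)>0$, and Lemma 6 completes the proof. ∎

*Remark 1.* For bounded nonempty $D$ the set $F(T)$ contains $\{S_mx\}$. Theorem 1 thus shows that the fixed point set of any $T\ne I$ is nonempty and norm compact, and that $Q^{-1}$ is upper semicontinuous at $0$. For his norm, Barroso [1] proved that this set is nonempty and that its convex subsets are relatively weakly compact.

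## 2. CONVERGENCE AND DIVERGENCE OF THE PROXIMAL POINT ALGORITHM

**THEOREM 2.** *Every Banach space $X$ isomorphic to a subspace of $c_0$ has an equivalent norm with the following property. If $D\subset X$ is closed and convex, $T:D\to D$ is nonexpansive with a fixed point, and $0<\lambda<1$, then every sequence produced by the proximal point algorithm converges strongly to a fixed point of $T$.*

*Proof.* Give $X$ the norm induced by that of Section 1. Each exact orbit $\{P^nx\}$ is bounded, and $QP^nx\to0$ by [6]. If $T=I$, the orbit is constant. Otherwise it has a cluster point by Theorem 1. This point is fixed and the distance to it is nonincreasing along the orbit, so the orbit converges.

For an inexact sequence we have $\|z_{N+n}-P^nz_N\|\le\sum_{k\ge N}\varepsilon_k$. Hence $\{z_n\}$ is a Cauchy sequence, and its limit is a fixed point. ∎

**COROLLARY 1.** *Let $X$ carry the norm of Theorem 2 and let $\mathcal A$ be an $m$-accretive operator in $X$ with a zero. If $\sum\|z_{n+1}-(I+\mathcal A)^{-1}z_n\|<\infty$, then $\{z_n\}$ converges strongly to a zero of $\mathcal A$.*

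*Proof.* The resolvent is firmly nonexpansive. By S. Reich and I. Shafrir [13], consecutive differences tend to zero along every bounded orbit of such a mapping. Apply Theorem 1 to the resolvent and argue as above. ∎

We turn to the negative results. Recall that $X$ is *stable* [8] if $\lim_m\lim_n\|x_m+y_n\|=\lim_n\lim_m\|x_m+y_n\|$ for all bounded sequences for which the limits exist. The spaces $L^p$, $1\le p<\infty$, are stable [8].

**THEOREM 3.** *Suppose that the Banach space $X$ contains an isomorphic copy of $\ell_1$, or an infinite dimensional stable subspace. Then there are a bounded closed convex set $D\subset X$, a nonexpansive $T:D\to D$ with a fixed point, and a point $z\in D$ such that $\{P^nz\}$ fails to converge strongly for every $0<\lambda<1$. In the first case it also fails to converge weakly.*

The mapping will be transferred from a copy of $\ell_p$ which is only asymptotically exact. To recover the Lipschitz constant $1$ we use a damping factor $1-\psi$, with $\psi$ tending to zero along the unit vectors.

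Let $p\ge1$ and $\varepsilon>0$, and let $\theta=\{\theta_i\}$ be a decreasing null sequence in $(0,1)$. Choose a decreasing positive sequence $\{\eta_i\}$ with
$$\eta_i\le\min\{4^{-i-1},\ \theta_i,\ (\varepsilon\theta_i/(4p))^{2p}\},$$
and put $\delta_i=\eta_i/4$. For nonnegative $x\in c_0$ set
$$\psi(x)=\max_i\ \eta_i\min\{1,\,2x(i)/\theta_i\}^{2p}.$$
The first index $k$ with $x(k)\ge\theta_k$, if there is one, is called the *leading index* of $x$.

**LEMMA 8.** *Let $x$ and $x+a$ be nonnegative, let $x$ have leading index $k$, and put $B=\max_{i<k}|a(i)|$, with $B=0$ if $k=1$. Then $\psi=\psi(x)\ge\eta_k$, and the right derivative $\psi'$ of $t\mapsto\psi(x+ta)$ at $0$ satisfies*
$$|\psi'|\le\varepsilon\big(\psi+\sqrt\psi\,B^p\big).$$

*Proof.* For small $t$ only the first $k$ terms of the maximum matter, and the $k$-th equals $\eta_k$. If $\psi'\ne0$, then for some $i<k$ we have $\psi=\eta_i\xi^{2p}$ with $\xi=2x(i)/\theta_i\in(0,1]$, and
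$$|\psi'|\le\varepsilon\psi Z,\qquad Z=\frac{4pB}{\varepsilon\theta_i\xi}.$$
Now $Z\le1+Z^p$, and $\psi Z^p\le\sqrt\psi\,B^p$ by the choice of $\eta_i$. ∎

Below we write $K=1+\psi/4$. Note that $1+\delta_k\le K\le2$ and $K^2(1-\psi/2)\le1$. To prove that a continuous mapping of a convex set is nonexpansive, it suffices to check that its upper right rate of change along unit speed segments is everywhere at most $1$.

*Proof of Theorem 3.* Let $R_ka$ denote the sequence $a$ with its coordinates $i<k$ replaced by zero.

*Step 1.* We show that for some $1\le p<\infty$, and for every decreasing positive null sequence $\{\delta_k\}$, there are $e_j\in X$ such that for all $k$ and all $a\in\ell_p$
$$\|R_ka\|_p\le(1+\delta_k)\Big\|\sum_ja(j)e_j\Big\|,\qquad\Big\|\sum_{j\ge k}a(j)e_j\Big\|\le(1+\delta_k)\|R_ka\|_p.\tag{12}$$

Suppose that $X$ contains $\ell_1$. James's distortion theorem, in the form recalled in [3], gives vectors $w_n$ and numbers $\zeta_k\to0$ with
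$$(1-\zeta_k)\|R_ka\|_1\le\Big\|\sum_{n\ge k}a(n)w_n\Big\|\le\|R_ka\|_1.$$
Let $E\subset X$ be finite dimensional and let $\delta>0$. Every finite combination of sufficiently late $w_n$ with coefficient norm $1$ has distance at least $1-\delta$ from $E$. Otherwise there would be successive such combinations $x_i$ and a convergent sequence $y_i\in E$ with $\|x_i-y_i\|<1-\delta$, contradicting $\|x_i-x_{i+1}\|\to2$. A sparse subsequence of $\{w_n\}$ therefore satisfies (12) with $p=1$.

In the stable case, work in a separable infinite dimensional stable subspace. By J.-L. Krivine and B. Maurey [8] it has an $\ell_p$-type for some $p<\infty$. This means that there are unit vectors $w_n$ for which $\tau(y,t)=\lim\|y+tw_n\|$ exists and
$$\lim_n\tau(y+sw_n,t)=\tau\big(y,(|s|^p+|t|^p)^{1/p}\big)$$
for all $y$ and all real $s,t$. In particular $\tau$ is even in $t$, so $\tau(y,t)\ge\max\{\|y\|,|t|\}$.

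Choose $e_j=w_{n_j}$ so that $\tau(y+se_j,t)$ agrees with the right side within a factor $1+\zeta_j$, for all $s,t$ and all $y\in\operatorname{span}\{e_i:i<j\}$. Here the $\zeta_j>0$ satisfy $\prod_{j\ge k}(1+\zeta_j)\le1+\delta_k$. Removing the coordinates $j\ge k$ of a finite sum one at a time, starting from the last, gives (12).

*Step 2.* We construct a mapping of the positive part $C$ of the unit ball of $\ell_p$. The idea of turning a vector through many small angles is that of [4].

In the plane of the coordinates $k,k+1$, subdivide the arc of the unit sphere leading from the $k$-th unit vector to the next one. List all division points in order as $v_0,v_1,\dots$. Let the arc from $v_{j-1}$ to $v_j$ lie in the plane with first coordinate $k(j)$.

Let $v_j^*$ be a positive functional of norm one on this plane with $v_j^*(v_j)=1$; for $p=1$ take the sum of the coordinates. Put $c_j=v_j^*(v_{j-1})$. For $p=1$ we have $c_j=1$. For $p>1$, smoothness gives $1-c_j=o(\|v_j-v_{j-1}\|_p)$ uniformly. With fine subdivisions we thus have $t_j=c_1\cdots c_j>3/4$ for all $j$. Put $t_0=1$.

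Define $\Pi_j:C\to C$ as follows. If the component $y$ of $x$ in this plane lies between the ray of the $k(j)$-th unit vector and the ray of $v_j$, replace $y$ by $v_j^*(y)v_j$. Otherwise leave $x$ unchanged. This mapping is continuous and is a linear contraction on each of two convex pieces, so it is nonexpansive. On the segment $[t_{j-1}v_{j-1},t_jv_j]$ it has the constant value $t_jv_j$, while every $\Pi_i$ with $i<j$ is the identity there.

Choose successively positive numbers $\mu_1,N_1,\mu_2,N_2,\dots$ with $\sum\mu_j\le1$, and then the sequence $\theta$, so that
$$\sum_j\Big[2\exp(-\mu_jN_j)+(N_j+1)\Big(2\sum_{i>j}\mu_i+3\theta_{k(j)}\Big)\Big]<\frac1{10}.\tag{13}$$
The mapping $S=I+\sum\mu_j(\Pi_j-I)$ is a nonexpansive self-mapping of $C$. It fixes $0$ and preserves each set $\{x\in C:R_kx=x\}$.

*Step 3.* Take $\varepsilon=1/(p2^p)$, define $\eta_i,\delta_i,\psi$ as before Lemma 8, and choose $\{e_j\}$ satisfying (12). Put $n(i,j)=2^{i-1}(2j-1)$, so that $n(i,j)\ge\max\{i,j\}$, and define
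$$Ua=\sum_{i,j}2^{-j/p}a(i)\,e_{n(i,j)}.$$
By (12), $U$ is an isomorphism of $\ell_p$ into $X$. It repeats each coordinate arbitrarily far out. Set
$$D=U(C),\qquad Gx=(1-\psi(x))(x-\theta)^+,\qquad T=USGU^{-1}.$$
Then $T$ is a continuous self-mapping of $D$ with $T0=0$. We check that it is nonexpansive.

Let $x$ move in $C$ in a direction $a$ with $\|Ua\|=1$. If $x$ has no leading index, then $Gx=0$, and for each $k$ we have $\|G(x+ta)\|_p\le t\|R_ka\|_p$ for small $t$. The rate of change is then zero.

Otherwise let $k$ be the leading index and put $A=\|R_ka\|_p$. Let $j\le k$ be the first index with $\eta_j\le\psi$. Then $\sqrt\psi\le2^{-j}$ and $1+\delta_j\le K$. The first inequality of (12), applied to $Ua$ at the index $j$, gives $A^p+\sqrt\psi B^p\le K^p$. Therefore
$$A\le K-\frac{\sqrt\psi B^p}{pK^{p-1}}\le K-2\varepsilon\sqrt\psi B^p.$$
By Lemma 8, the rate of change of $G$ in $\ell_p$ is at most
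$$(1-\psi)A+|\psi'|\le(1-\psi)K+\varepsilon\psi\le K(1-\psi/2).$$
Near $x$ the values of $SG$ vanish in the coordinates $i<k$. By the second inequality of (12), the rate of change of $T$ is at most $K^2(1-\psi/2)\le1$.

*Step 4.* Fix $\lambda$. We compare the orbit of $z=Uv_0$ with the image under $U$ of the following sequence. At stage $j$, start at $t_{j-1}v_{j-1}$, make $\lceil N_j/(1-\lambda)\rceil$ steps
$$y\mapsto y+(1-\lambda)\mu_j(t_jv_j-y),$$
and then replace the last point by $t_jv_j$.

This replacement costs at most $2\exp(-\mu_jN_j)$. During the stage $\|Gy-y\|_p\le3\theta_{k(j)}$, so each step differs from $\lambda y+(1-\lambda)SGy$ by at most $(1-\lambda)(2\sum_{i>j}\mu_i+3\theta_{k(j)})$.

Since $P$ is nonexpansive and $\|U\|\le2$, (13) shows that $\{P^nz\}$ passes successively within $1/5$ of all the points $U(t_jv_j)$. Those for which $v_j$ is a coordinate unit vector are at mutual distances greater than $2/3$. So the orbit does not converge. For $p=1$, the Schur property of $\ell_1$ excludes weak convergence as well. ∎

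**COROLLARY 2.** *No equivalent norm on $\ell_1$, $L^1[0,1]$ or $C[0,1]$ has the property stated in Theorem 2. A closed subspace of $L^p$, $1\le p<\infty$, has this property in its usual norm if and only if it is finite dimensional.*

*Proof.* Combine Theorem 3 with [11, Corollary 1]. ∎

In particular, the algorithm can fail in P.-K. Lin's renorming of $\ell_1$ [9], although that space has the fixed point property.

Our last result shows that the conclusion of Theorem 1 is incompatible with the usual quantitative form of uniform convexity.

**THEOREM 4.** *Let $X$ be an infinite dimensional Banach space whose modulus of convexity is at least $ct^p$, for some $c>0$ and $2\le p<\infty$. Then there are a bounded closed convex set $D\subset X$, a nonexpansive $T:D\to D$ whose only fixed point is $0$, and unit vectors $e_j\in D$ with $\|Te_j-e_j\|\to0$. Thus $T$ is not demicompact, and $Q^{-1}$ is not upper semicontinuous at $0$.*

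We need a variant of E. Odell's Schreier unconditionality [12], with constants tending to $1$.

**LEMMA 9.** *Let $X$ be an infinite dimensional Banach space, let $1\le m_1\le m_2\le\cdots$, and let $1\ge\delta_1\ge\delta_2\ge\dots>0$. There is a normalized basic sequence $\{e_j\}$ in $X$, with basis constant at most $2$, such that*
$$\Big\|\sum_{j\in J}a(j)e_j\Big\|\le(1+\delta_k)\Big\|\sum_ja(j)e_j\Big\|\quad\text{whenever }\min J\ge k\text{ and }\#J\le m_k.$$

*Proof.* We may assume that $X$ is separable. We use the Dvoretzky–Milman theorem ([10], [2, Chapters 12–13]): given $n$ and $\zeta>0$, every $1$-Lipschitz function on the unit sphere of a normed space of sufficiently large dimension varies by less than $\zeta$ on the unit sphere of some $n$-dimensional subspace.

Put $\tau_0(y)=\|y\|$. Apply the theorem repeatedly, for countable dense sets of arguments, and diagonalize. We obtain subspaces $E_n$, with dimensions tending to infinity, such that all the limits
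$$\tau_{m+1}(y;s,b)=\lim_n\tau_m(y+sw_n;b)\qquad(y\in X,\ s\in\mathbb R,\ b\in\mathbb R^m)$$
exist and do not depend on the choice of unit vectors $w_n\in E_n$. Each $\tau_m$ is a norm which is even in every scalar argument. Hence
$$\tau_{m+1}(y;s,b)\ge\tau_m(y;b)\ge\tau_m(0;b).\tag{14}$$

Choose the unit vectors $e_j$ successively so that $\tau_m(y+se_j;b)$ and $\tau_{m+1}(y;s,b)$ agree within a factor $1+\zeta_j$, for all $m\le m_j$, all $s,b$, and all $y\in\operatorname{span}\{e_i:i<j\}$. Take the $\zeta_j>0$ so small that $\pi_k=\prod_{j\ge k}(1+\zeta_j)\le(1+\delta_k)^{1/2}$.

In a finite sum, move the coordinates $j\ge k$ into the scalar arguments one at a time, starting from the last, and discard by (14) those outside $J$. With $a_J=(a(j))_{j\in J}$, this gives
$$\pi_k\Big\|\sum_ja(j)e_j\Big\|\ge\tau_{\#J}(0;a_J)\ge\pi_k^{-1}\Big\|\sum_{j\in J}a(j)e_j\Big\|.$$
Discarding all coordinates $j\ge k$ gives the bound on the basis constant. ∎

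*Proof of Theorem 4.* By the Gurarii–James theorem [7], there are constants $C,M\ge1$, depending only on $X$, such that $\|\sum_{j\in J}e_j\|\le C(\#J)^{1-1/M}$ for every normalized basic sequence with basis constant at most $2$.

Put $\theta_j=2^{-j}$ and choose $\varepsilon$ with $(1+CM)\varepsilon\le\frac12\min\{1,c4^{-p}\}$. Define $\eta_i,\delta_i,\psi$ as before Lemma 8, and apply Lemma 9 with $m_k=\lceil\eta_k^{-M}\rceil$. Identifying vectors with their coefficients, set
$$D=\Big\{\sum x(j)e_j:\ x(j)\ge0,\ \sum x(j)\le1\Big\},$$
$$Tx=(1-\psi(x))\sum_j\big(x(j)-\theta_j-\psi(x)^M\big)^+e_j.$$
The set $D$ is bounded, closed and convex, and $T:D\to D$ is continuous. It decreases every positive coordinate, so $0$ is its only fixed point. Since $\psi(e_j)=\eta_j$, we have $\|Te_j-e_j\|\to0$.

Let $x$ move in $D$ in a unit direction $v=\sum a(j)e_j$; note that $a\in\ell_1$. If $x$ has no leading index, the rate of change of $T$ is zero, as in Step 3 above.

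Let $x$ have leading index $k$. Only the coordinates with $x(j)\ge\theta_j+\psi^M$ contribute to the right derivative. They satisfy $j\ge k$, and there are at most $\psi^{-M}\le m_k$ of them. For some subset $J$ of these coordinates and $z=\sum_{j\in J}a(j)e_j$, the derivative has norm at most
$$(1-\psi)\|z\|+|\psi'|+M\psi^{M-1}|\psi'|\,\Big\|\sum_{j\in J}e_j\Big\|\le(1-\psi)\|z\|+(1+CM)|\psi'|.\tag{15}$$

Lemma 9 gives $\|z\|\le K$, $\|z\|\le K\|(v+z)/2\|$ and $\|v-z\|\ge B/2$. Uniform convexity in the ball of radius $K$ then yields $\|z\|\le K^2(1-c4^{-p}B^p)$. By Lemma 8 and the choice of $\varepsilon$, the right side of (15) is at most
$$K^2(1-\psi)+\psi/2\le K^2(1-\psi/2)\le1.$$
Hence $T$ is nonexpansive. ∎
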